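# Sharp Asymptotics for Exact Recovery of Stochastic Block Model by Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine the probability $P_a$ that one sample of the $k$-state Ising model on a stochastic block model (SBM) recovers the communities exactly. Zhao, Ye and Huang located the phase transition of this estimator and gave one-sided bounds away from the phase boundary. We find $\log P_a$ up to a factor $1+o(1)$ for all fixed parameters. In the recovery phase, the true error exponent is twice the known one. In the failure phases, $P_a$ is stretched exponentially small or equal to $e^{-\Theta(n\log n)}$, with explicit constants. On the boundary where the repelling strength equals the between-community density, we find a new transition. At low temperature, $P_a\to2^{-k(k-1)/2}$ for $k\le4$. For each $k\ge5$ there are recoverable models in which the sample instead merges all communities but one.

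**Keywords:** stochastic block model; exact recovery; Ising model; error exponent; critical window

## 1. Introduction

The stochastic block model (SBM) [1] is a standard setting for comparing community detection methods [2]. Exact recovery asks for the community of every node. Its threshold lies at logarithmic degree and is known for two communities [3,4] and for any fixed number of them [5].

One way to estimate the communities is to draw a sample from an Ising model on the observed graph, in which adjacent nodes attract and non-adjacent nodes weakly repel. The model has an inverse temperature $\beta$ and a repelling strength $\gamma$. Ye [6] studied it for two communities, and Zhao, Ye and Huang [7] for $k$ communities. Let $b\log n/n$ be the edge probability between communities. They showed that the sample succeeds if $\gamma>b$ and $\beta$ exceeds an explicit value $\beta^*$, and fails if $\gamma<b$ or if $\gamma>b$ and $\beta<\beta^*$. The main theorem of [7] bounds the rate of convergence in these three regions.

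In this article, we replace each of the three bounds by an asymptotic equality, which shows that none of them has the right order. We also treat the boundaries $\beta=\beta^*$ and $\gamma=b$, and we remove the assumption that the SBM is above the exact recovery threshold. The main tool is a formula for the moments of a restricted partition function. Its error is multiplicative in the logarithm, so the same formula handles accuracies close to one and accuracies that are exponentially small.

The line $\gamma=b$ behaves differently from both sides of it. There, all ways of merging communities have the same mean energy to leading order. The tie is broken either by Gaussian fluctuations of the edge counts or by the free energy of single misplaced nodes. We determine which effect is stronger, and we show that in the second case the threshold in $\gamma$ lies outside the Gaussian window around $b$.

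The rest of the paper is arranged as follows. Section 2 reviews earlier work and Section 3 defines the models. Section 4 states the main theorem, and Section 5 describes the phase boundary. Section 6 concludes, and Section 7 contains all proofs.

Throughout, $k\ge2$ is fixed and $n\to\infty$ along multiples of $k$. We put $m=n/k$, $L=\log n$ and $K=\binom k2$. Labels lie in $[k]=\{1,\dots,k\}$; $S_k(\sigma)$ is the set of vectors obtained from $\sigma\in[k]^n$ by permuting the labels; $\delta$ is the Kronecker delta; dist is the Hamming distance; $\Phi$ is the standard normal distribution function; and $\phi(s)=e^s-1-s$. We write $f\sim g$ if $f/g\to1$ and $f=\omega(g)$ if $f/g\to\infty$. A sequence is *polynomially small* if it is $O(n^{-\epsilon})$ for some $\epsilon>0$. The letter $C$ denotes a positive constant that may change from line to line.

## 2. Related Works

The closest works are [6,7]. The threshold $\beta^*$, the function $g$ below and its truncation, and the analysis through one-flip energy differences all come from them. For $k=2$, Ye [6] also gave the order of the number of wrong labels in a typical sample when $\beta\le\beta^*$. This does not determine the much smaller probability of having no wrong label. Both papers exclude $\gamma=b$. As far as we know, the bounds of [7] are the best previous ones for this estimator.

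Related Gibbs measures have been studied through upper bounds. Kleijn and van Waaij [8,9] bound the expected posterior mass of wrong partitions. Marchis, Klopp, Loh and Zadik [10] bound the risk of a private Gibbs estimator up to constants in the exponent. The reduction of recovery to tests at single nodes appears in [3–5,11], and two-sided Chernoff bounds for such tests are given in [12]. Our Lemma 1 is a computation of that kind, by the method of Bahadur and Rao [13].

We also use ideas from statistical mechanics. Computing a free energy by adding one node at a time is the cavity method; see [14]. Selection among tied states by Gaussian fluctuations of the disorder was analyzed for mean-field models by Iacobelli and Külske [15]. Selection by low-energy excitations is known as order by disorder [16,17]. We do not use theorems from these works.

## 3. Stochastic Block Model and Ising Estimator

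**Definition 1** (Symmetric SBM). Fix $a>b>0$ and $X\in[k]^n$ whose communities $V_u=\{i:X_i=u\}$ all have size $m$. In the random graph $G$ on $[n]$, each pair is joined independently, with probability $aL/n$ inside a community and $bL/n$ between communities.

The exact recovery threshold [5] is given by the condition

$$\sqrt a-\sqrt b>\sqrt k. \tag{1}$$

**Definition 2** (Ising model with $k$ states [7]). Let $\beta,\gamma>0$ and $\rho=\gamma L/n$. Put $J_{ij}=1$ if $\{i,j\}$ is an edge and $J_{ij}=-\rho$ otherwise. For $\sigma\in[k]^n$,

$$H(\sigma)=-\sum_{i<j}J_{ij}\,\delta(\sigma_i,\sigma_j),\qquad P_{\sigma|G}(\sigma)=\frac{e^{-\beta H(\sigma)}}{Z_G},$$

where $Z_G$ is the normalizing constant.

The Ising estimator is one sample from $P_{\sigma|G}$. Its accuracy and error probability are

$$P_a=\mathbb E\big[P_{\sigma|G}(S_k(X))\big],\qquad P_e=1-P_a,$$

where the expectation is over $G$.

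## 4. Accuracy of the Ising Model for Community Detection

Define the strictly convex functions

$$g(s)=1+\frac{b(e^s-1)+a(e^{-s}-1)}{k},\qquad h(s)=g(s)+\frac{(k-2)b}{k}\,\phi(s).$$

Their minimizers are the positive numbers

$$\bar\beta=\frac12\log\frac ab,\qquad \hat\beta=\log\frac{(k-2)b+\sqrt{(k-2)^2b^2+4(k-1)ab}}{2(k-1)b}.$$

Put $\tilde g(\beta)=g(\min\{\beta,\bar\beta\})$ and $\tilde h(\beta)=h(\min\{\beta,\hat\beta\})$. Under (1), $g$ has a unique zero $\beta^*$ in $(0,\bar\beta)$.

Theorem 2 of [7], in the form proved there, assumes (1) and gives the following for all $\epsilon,C>0$ and large $n$:

- $P_e\le n^{\tilde g(\beta)/2+\epsilon}$ if $\gamma>b$ and $\beta>\beta^*$;
- $P_a\le(1+o(1))\max\{n^{g(\bar\beta)},n^{-g(\beta)+\epsilon}\}$ if $\gamma>b$ and $\beta<\beta^*$;
- $P_a\le e^{-Cn}$ if $\gamma<b$.

To state our result, let $A,B,B'$ be independent Poisson variables with means $aL/k$, $bL/k$ and $(k-2)bL/k$. Put $Y=B-A$ and $Y'=Y+B'-\mathbb EB'$, so that $n\mathbb Ee^{sY}=n^{g(s)}$ and $n\mathbb Ee^{sY'}=n^{h(s)}$. Define

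$$\lambda_n=(k-1)\,n\,\mathbb E\frac{e^{\beta Y}}{1+e^{\beta Y}},\qquad F_n=\frac nk\,\mathbb E\log(1+e^{\beta Y'}),$$

$$\kappa_n=\frac{\sqrt{bnL}}{k},\qquad \eta_n=\frac{F_n}{\beta\binom{k-1}2\kappa_n}\ \ (k\ge3),\qquad \eta_n=0\ \ (k=2).$$

**Theorem 1.** *Fix any $k\ge2$, $a>b>0$ and $\beta,\gamma>0$.*

1. *If $\gamma>b$, then $-\log P_a\sim\lambda_n$.*
2. *If $\gamma=b$, then $-\log P_a\sim\lambda_n+\binom k2\left(\log2+\tfrac12\eta_n^2\right)$.*
3. *If $\gamma<b$, then with $s=\min\{\beta,\log(b/\gamma)\}$,*
$$-\log P_a\sim\frac{k-1}{2k}\,\big[b(1-e^{-s})-\gamma s\big]\,n\log n .$$

The constant in part 3 is positive. The quantities in parts 1 and 2 are evaluated by the following lemma.

**Lemma 1.** *For fixed $\beta>0$,*

$$\lambda_n\sim(k-1)\,n^{\tilde g(\beta)}\times\begin{cases}1,&\beta<\bar\beta,\\ 1/2,&\beta=\bar\beta,\\ \dfrac1{\sqrt{2\pi g''(\bar\beta)L}}\displaystyle\sum_{d\in\mathbb Z}\frac{e^{-\bar\beta d}}{1+e^{-\beta d}},&\beta>\bar\beta,\end{cases}$$

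$$F_n\sim\frac{n^{\tilde h(\beta)}}k\times\begin{cases}1,&\beta<\hat\beta,\\ 1/2,&\beta=\hat\beta,\\ \dfrac1{\sqrt{2\pi h''(\hat\beta)L}}\displaystyle\sum_{d\in\mathbb Z-\mathbb EB'}e^{-\hat\beta d}\log(1+e^{\beta d}),&\beta>\hat\beta.\end{cases}$$

*Both series are $\Theta(1)$. The relation $\lambda_n\sim(k-1)n^{g(\beta)}$ also holds when $\beta$ depends on $n$ and converges to a point of $(0,\bar\beta)$.*

For $\gamma>b$, the bounds of [7] therefore become the following equalities.

**Corollary 1.** *Suppose that (1) holds and $\gamma>b$.*

1. *If $\beta>\beta^*$, then $P_e\sim\lambda_n=n^{\tilde g(\beta)+o(1)}$.*
2. *If $\beta=\beta^*$, then $P_a\to e^{-(k-1)}$.*
3. *If $\beta<\beta^*$, then $P_a=\exp\big(-(k-1+o(1))\,n^{g(\beta)}\big)$.*

We now outline the proof for $\gamma\ge b$. Almost all of $Z_G$ comes from small balls around the minimizers $\tau$ of the mean energy. Let $Z_\tau$ be the weight of such a ball relative to its center, and let $W_i$ be the relative weight of the states that differ from $\tau$ only at node $i$. We show that the logarithms of the moments of $Z_\tau$ agree to first order with those of $\prod_i(1+W_i)$, computed as if the factors were independent. The moment of order $-1$ gives $\lambda_n$. The moments of order close to zero compare the different balls when $\gamma=b$.

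## 5. Community Detection near the Phase Boundary

A *block labeling* is a vector in $[k]^n$ that is constant on each community. For $k\ge3$, a *split* is a block labeling in which one community has one label and the other $k-1$ share a second label.

At $\gamma=b$, merging two communities changes the energy by an approximately centered Gaussian amount with standard deviation $\kappa_n$. If this were the only effect, $X$ would win exactly when all $K$ of these independent changes are positive. However, the balls around the splits have the largest free energy, namely $F_n$. The outcome depends on whether $F_n$ exceeds $\kappa_n$. For $\beta>\beta^*$, this is decided by the single number

$$\theta=h(\hat\beta)=\min_s h(s).$$

**Theorem 2.** *Suppose that (1) holds. Fix $x,y\in\mathbb R$ and put $\Lambda(y)=\exp\big(-(k-1)e^{g'(\beta^*)y}\big)$.*

1. *If $\gamma>b$ is fixed and $\beta=\beta^*+y/L$, then $P_a\to\Lambda(y)$.*
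2. *Let $\theta\le1/2$ and $\gamma=b(1+x/\kappa_n)$. Then $P_a\to\Phi(x)^K$ for fixed $\beta>\beta^*$, and $P_a\to\Lambda(y)\Phi(x)^K$ for $\beta=\beta^*+y/L$.*
3. *Let $\theta>1/2$ and fix $\beta>\beta^*$. Then $\eta_n=\Theta(n^{\theta-1/2}/L)$. For $\gamma=b(1+x\eta_n/\kappa_n)$, we have $P_a\to1$ if $x>1$ and $P_a\to0$ if $x<1$. For $\gamma=b$,*
$$P_a=\exp\big(-\Theta(n^{2\theta-1}/\log^2n)\big),$$
*and with probability tending to one the sample is within distance $o(n)$ of a split.*
4. *If $k\le4$, then $\theta<1/2$. For every $k\ge5$, both $\theta<1/2$ and $\theta>1/2$ occur under (1).*

In particular, at $\gamma=b$ and $\beta>\beta^*$, the accuracy tends to $2^{-K}$ if $\theta\le1/2$ and to $0$ otherwise. In the second case, no fixed increase of $\beta$ restores a positive limit.

## 6. Conclusions

We obtained the first-order asymptotics of $\log P_a$ for the Ising estimator on its whole parameter space (Theorem 1). We also described both phase boundaries and found a merging transition that requires at least five communities (Theorem 2). The results concern exact samples and a fixed number of equal communities. Unequal communities, growing $k$, and the profile of the transition at $x=1$ in part 3 of Theorem 2 are left for future work.

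## 7. Proof of Main Theorems

### 7.1. Proof of Theorem 1

**Proof of Lemma 1.** Put $\psi(x)=x/(1+x)$ and $s=\min\{\beta,\bar\beta\}$. Let $\mathbb P^{(s)}$ be the law of $Y$ reweighted by $e^{sY}$. Then

$$n\,\mathbb E\psi(e^{\beta Y})=n^{g(s)}\,\mathbb E^{(s)}\big[e^{-sY}\psi(e^{\beta Y})\big].$$

Under $\mathbb P^{(s)}$, $Y$ is again a difference of independent Poisson variables, with mean $g'(s)L$ and variance $g''(s)L$.

If $\beta\le\bar\beta$, the integrand lies in $[0,1]$, tends to $1$ as $Y\to-\infty$, and tends to $0$ as $Y\to\infty$. By the central limit theorem, its expectation tends to $1$ when $g'(s)$ has a negative limit and to $1/2$ when $g'(s)=0$.

If $\beta>\bar\beta$, the mean is zero and the integrand decays exponentially in $|Y|$. By the lattice local limit theorem, $\sqrt{2\pi g''(s)L}\,\mathbb P^{(s)}(Y=d)$ is uniformly bounded and tends to $1$ uniformly for bounded $d$ in the support. Summing over $d$ gives the formula.

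The same argument applies to $F_n$, with $(Y',h,\hat\beta)$ in place of $(Y,g,\bar\beta)$ and $\psi(x)=\log(1+x)$. ∎

We need some further notation. If the pair $\{i,j\}$ has edge probability $a'L/n$, then for bounded $a'$, $\gamma$ and $s$,

$$\log\mathbb Ee^{sJ_{ij}}=\frac Ln\big[a'(e^s-1)-\gamma s\big]+O\big(|s|L^2/n^2\big). \tag{2}$$

For $u<v$ let $\Gamma_{uv}=\sum_{i\in V_u,\,j\in V_v}J_{ij}$. These $K$ variables are independent. For a block labeling $\tau$, let $\Pi(\tau)$ be the set of pairs $u<v$ of communities with the same label. Then

$$H(X)-H(\tau)=\Gamma_\tau:=\sum_{(u,v)\in\Pi(\tau)}\Gamma_{uv}.$$

For $z\in\mathbb R^K$, let $\mathbb P_z$ be the law of $G$ reweighted by $e^{\langle z,\Gamma\rangle}$. Under $\mathbb P_z$ the edges remain independent. For bounded $z$, the edge probability between $V_u$ and $V_v$ is multiplied by $e^{z_{uv}}(1+O(|z|L/n))$.

In Lemmas 2–6, $\beta$ is fixed or equals $\beta^*+y/L$, the sequence $z$ is polynomially small, and one of the following holds.

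- *Interior case:* $\gamma>b$ is fixed. We put $\mathcal T=S_k(X)$.
- *Boundary case:* $\gamma-b$ is polynomially small. We let $\mathcal T$ be the set of all block labelings.

For $\tau\in\mathcal T$, put $w_\tau(\sigma)=e^{-\beta(H(\sigma)-H(\tau))}$. For each $\sigma$, choose a nearest element $\tau(\sigma)$ of $\mathcal T$.

**Lemma 2.** *There are constants $s_0\in(0,\lim\beta)$ and $\zeta\in(0,1)$, not depending on $z$, with the following property. Put $\alpha=s_0/\beta$ and $R=\lfloor n^{1-\zeta/2}\rfloor$. For large $n$ and all $\sigma$,*

$$\mathbb E_z\,w_{\tau(\sigma)}(\sigma)^\alpha\le n^{-\zeta\operatorname{dist}(\sigma,\mathcal T)}. \tag{3}$$

*Moreover, $T:=\sum_{\operatorname{dist}(\sigma,\mathcal T)>R}w_{\tau(\sigma)}(\sigma)$ satisfies $\mathbb E_zT^\alpha\le e^{-R}$.*

**Proof.** Write $\tau=\tau(\sigma)$, $r=\operatorname{dist}(\sigma,\tau)$ and $\gamma_0=\lim\gamma$. Let $a_{ij}$ equal $a$ inside communities and $b$ between them, and put $\bar H(\sigma)=\sum_{i<j}(\gamma_0-a_{ij})\delta(\sigma_i,\sigma_j)$. Let $n_{uc}$ count the nodes of $V_u$ to which $\sigma$ gives label $c$, and let $n_c=\sum_un_{uc}$. In both cases $\bar H(\tau)=\bar H(X)$, so counting pairs gives

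$$\bar H(\sigma)-\bar H(\tau)=\frac{a-b}2\sum_u\Big(m^2-\sum_cn_{uc}^2\Big)+\frac{\gamma_0-b}2\sum_c(n_c-m)^2 .$$

The first sum is at least $mr'$, where $r'=\sum_u(m-\max_cn_{uc})$ is the distance from $\sigma$ to the nearest block labeling. If $r'<r$, we are in the interior case and that block labeling omits some label $c$. Then $n_c\le r'$, so either $r'\ge m/2$ or $m-n_c\ge m/2$, and the right-hand side is at least a constant times $n^2$. Hence in every case $\bar H(\sigma)-\bar H(\tau)\ge c_1nr$ for a constant $c_1>0$.

At most $nr$ of the differences $\delta(\sigma_i,\sigma_j)-\delta(\tau_i,\tau_j)$ are nonzero. By (2) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, we get for fixed $s\in(0,1]$

$$\log\mathbb E_z\,e^{-s(H(\sigma)-H(\tau))}\le\big(-c_1s+as^2+o(1)\big)\,rL ,$$

uniformly in $\sigma$. A small enough $s=s_0$ gives (3). Since $x\mapsto x^\alpha$ is subadditive,

$$\mathbb E_zT^\alpha\le k^k\sum_{r>R}\binom nrk^rn^{-\zeta r}\le k^k\sum_{r>R}\big(ekn^{-\zeta/2}\big)^r\le e^{-R}.\qquad∎$$

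Define the restricted partition functions

$$Z_\tau=\sum_{\operatorname{dist}(\sigma,\tau)\le R}w_\tau(\sigma)\ \ge1,\qquad Z'=\sum_{\tau\in\mathcal T}e^{-\beta H(\tau)}Z_\tau .$$

Distinct elements of $\mathcal T$ are at distance at least $m>2(R+1)$, so

$$Z'\le Z_G\le(1+T)Z'. \tag{4}$$

By symmetry, $Z_\tau=Z_X$ for $\tau\in S_k(X)$. Thus $k!\,e^{-\beta H(X)}/Z'=Q/Z_X$, where

$$Q=\Big(1+\frac1{k!}\sum_{\tau\in\mathcal T\setminus S_k(X)}e^{\Delta_\tau}\Big)^{-1},\qquad\Delta_\tau=\beta\Gamma_\tau+\log Z_\tau-\log Z_X .$$

Since $T/(1+T)\le T^\alpha$, Lemma 2 and (4) yield

$$P_a=\mathbb E[Q/Z_X]+O(e^{-R}). \tag{5}$$

We next introduce the one-node quantities. For $t\in[-\alpha,1]$ let

$$\psi_t(x)=\int_0^x(1+y)^{-t-1}\,dy .$$

In particular, $\psi_1(x)=x/(1+x)$ and $\psi_0(x)=\log(1+x)$. Each $\psi_t$ is increasing and concave. For $x\ge0$ and $y\ge1$,

$$\psi_t(yx)\le y\,\psi_t(x),\qquad \psi_1(x)\le\psi_t(x)\le\min\{x,\,x^\alpha/\alpha\}, \tag{6}$$

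$$\frac{y^{-t}-(y+x)^{-t}}t=y^{-t}\psi_t(x/y)\le\psi_t(x)\qquad(t\ne0). \tag{7}$$

Fix $\tau\in\mathcal T$. Let $w_{i,c}$ be the value of $w_\tau$ at the vector obtained from $\tau$ by giving node $i$ the label $c$. Put

$$W_i=\sum_{c\ne\tau_i}w_{i,c},\qquad\mu_i(t)=\mathbb E\,\psi_t(W_i),\qquad F_\tau=\sum_i\mu_i(0).$$

Let $D\in\mathbb Z^k$ list the numbers of neighbors of $i$ in the communities, and let $|D|$ be the degree of $i$. Each $w_{i,c}$ is a function of $D$, and $|\log w_{i,c}|\le\beta(|D|+\gamma L)$. Uniformly in $i$ and $t$,

$$n^{-C}\le\mu_i(t)\le Cn^{-\zeta},\qquad\mathbb E_z\big[e^{|D|}(1+W_i);\,|D|>L^2\big]\le n^Ce^{-L^2}. \tag{8}$$

The lower bound comes from the event that $i$ is isolated, and the upper bound from (3) and (6). The last bound holds because every fixed exponential moment of $|D|$ is polynomial in $n$.

By (8), one-node expectations may be restricted to $\{|D|\le L^2\}$. On this event, the likelihood ratio of $D$ between $\mathbb P_z$ and $\mathbb P$ is $1+o(1)$, and $\log(1+W_i)=O(L^2)$. Therefore

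$$\mathbb E_z\psi_t(W_i)\sim\mu_i(t),\qquad\text{and}\qquad\mu_i(t)\sim\mu_i(0)\ \text{ if $t$ is polynomially small}. \tag{9}$$

The following lemma is the main step.

**Lemma 3.** *For $\tau\in\mathcal T$, uniformly in $t\in[-\alpha,1]$,*

$$\log\mathbb E_zZ_\tau^{-t}=-(1+o(1))\,t\sum_{i=1}^n\mu_i(t).$$

**Proof.** Assume $t\neq0$. Let $Z^{(i)}$ be the part of the sum $Z_\tau$ in which $\sigma_j=\tau_j$ for all $j>i$. Then $Z^{(0)}=1$ and $Z^{(n)}=Z_\tau$. We derive a recursion for $f_i=\mathbb E_z(Z^{(i)})^{-t}$. All error terms below are uniform in $i$ and $t$.

Fix $i$, and let $\mathcal B$ be the set of vectors summed in $Z^{(i-1)}$. Let $w^\circ(\sigma)$ be $w_\tau(\sigma)$ computed with all couplings $J_{ij}$ at node $i$ set to zero. Put $Z^\circ=\sum_{\sigma\in\mathcal B}w^\circ(\sigma)$ and $\nu=w^\circ/Z^\circ$. Both are measurable with respect to the $\sigma$-field $\mathcal F$ generated by the pairs not containing $i$. For each label $c$, define

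$$M_c=\sum_{\sigma\in\mathcal B}\nu(\sigma)\exp\Big(\beta\sum_{j\ne i}J_{ij}\big[\delta(c,\sigma_j)-\delta(c,\tau_j)\big]\Big).$$

Giving node $i$ the label $c$ in every vector of $\mathcal B$ produces total weight $Z^\circ w_{i,c}M_c$. Hence

$$Z^{(i-1)}=Z^\circ M_{\tau_i},\qquad Z^{(i)}=Z^{(i-1)}+Z^\circ\sum_{c\ne\tau_i}w_{i,c}M_c-T_i .$$

Here $T_i$ is the weight of the new vectors at distance $R+1$ from $\tau$, so $0\le T_i\le T$. Applying (7) twice gives

$$\frac{(Z^{(i-1)})^{-t}-(Z^{(i)})^{-t}}t=(Z^{(i-1)})^{-t}\,\psi_t\Big(\sum_{c\ne\tau_i}w_{i,c}\frac{M_c}{M_{\tau_i}}\Big)-\mathcal E_i, \tag{10}$$

where $0\le\mathcal E_i\le\psi_t(T)$. By (6) and Lemma 2, $\mathbb E_z\mathcal E_i=O(e^{-R})$.

Let $\chi(\sigma)$ be the number of neighbors $j$ of $i$ with $\sigma_j\ne\tau_j$, and put

$$M=\sum_{\sigma\in\mathcal B}\nu(\sigma)\,e^{\beta\chi(\sigma)+\beta\rho R}\ \ge1 .$$

Then $M^{-1}\le M_c\le M$, the lower bound by Jensen's inequality. So $(Z^{(i-1)})^{-t}$ is within a factor $M$ of $(Z^\circ)^{-t}$. By (6), the first term on the right of (10) is within a factor $M^3$ of $(Z^\circ)^{-t}\psi_t(W_i)$.

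Given $\mathcal F$ and $D$, the neighborhoods of $i$ in the different communities are independent uniform subsets of the prescribed sizes. Any given $l$ nodes are therefore all neighbors of $i$ with probability at most $(|D|/(m-1))^l$. Expand

$$e^{3\beta\chi(\sigma)}=\prod_{j:\,\sigma_j\ne\tau_j}\Big(1+(e^{3\beta}-1)\,\mathbb 1[\{i,j\}\text{ is an edge}]\Big),$$

a product of at most $R$ factors. Together with Jensen's inequality for $\nu$, this gives

$$\mathbb E_z[M^3\mid\mathcal F,D]\le e^{3\beta\rho R}\Big(1+\frac{e^{3\beta}|D|}{m-1}\Big)^R\le\exp\frac{CR(L+|D|)}n .$$

On $\{|D|\le L^2\}$ this bound is $1+o(1)$, and then $\mathbb E_z[M^{-3}\mid\mathcal F,D]\ge1-o(1)$ by Jensen's inequality. On $\{|D|>L^2\}$ it is at most $e^{|D|}$, so that event is negligible by (8). Now $W_i$ is a function of $D$, and $D$ is independent of $\mathcal F$. Using (9), we obtain

$$f_{i-1}\sim\mathbb E_z(Z^\circ)^{-t},\qquad\frac{f_{i-1}-f_i}t=(1+o(1))\,\mu_i(t)\,\mathbb E_z(Z^\circ)^{-t}+O(e^{-R}).$$

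Suppose that $f_{i-1}\ge e^{-R/2}$. Since $\mu_i(t)\ge n^{-C}$, the term $O(e^{-R})$ is absorbed in the main term. Since $\mu_i(t)\to0$, it follows that

$$\log f_i-\log f_{i-1}=-(1+o(1))\,t\mu_i(t).$$

Finally, $f_0=1$ and $\sum_i\mu_i(t)=O(n^{1-\zeta})=o(R)$. By induction, the bound $f_{i-1}\ge e^{-R/2}$ holds for every $i$. Summing over $i$ proves the lemma. ∎

**Lemma 4.** *For $\tau=X$ we have $\sum_i\mu_i(1)\sim\lambda_n$. In the boundary case, $F_\tau=O(n^{\tilde h(\beta)})$ for all $\tau\in\mathcal T$. If in addition $k\ge3$ and $\beta$ is fixed, then*

$$F_\tau=\big(\mathbb 1[\tau\text{ is a split}]+o(1)\big)F_n .$$

**Proof.** On $\{|D|\le L^2\}$, the probability mass function of $D$ is $1+o(1)$ times that of independent Poisson variables, with mean $aL/k$ for the community of $i$ and $bL/k$ for each other community. The tail bound in (8) holds for the Poisson law as well. By (6), changing $\log w_{i,c}$ by $o(1)$ changes $\psi_t(w_{i,c})$ by a factor $1+o(1)$.

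For $\tau=X$, we have $\log w_{i,c}=\beta(D_c-D_{X_i})+o(1)$ on this event. Hence $n\mathbb E\psi_1(w_{i,c})\sim\lambda_n/(k-1)$ for $c\ne X_i$. Since $\psi_1$ is increasing and subadditive,

$$0\le\sum_c\psi_1(w_{i,c})-\psi_1(W_i)\le\sum_{c<c'}\psi_1(\min\{w_{i,c},w_{i,c'}\})\le\sum_{c<c'}(w_{i,c}w_{i,c'})^{s/(2\beta)},$$

where $s=\min\{\beta,\bar\beta\}$ and $c,c'\neq X_i$. By (2),

$$n\,\mathbb E(w_{i,c}w_{i,c'})^{s/(2\beta)}\sim n^{g(s)-b(e^{s/2}-1)^2/k},$$

which is $o(\lambda_n)$ by Lemma 1. This proves the first claim.

In the boundary case, take $s=\min\{\beta,\hat\beta\}$. Suppose that $\tau$ gives the label $\tau_i$ to $l_0\ge1$ communities and the label $c\neq\tau_i$ to $l_1\ge0$ communities. We have $\log(1+x)\le(\beta/s)x^{s/\beta}$, so (2) gives

$$n\,\mathbb E\log(1+w_{i,c})\le C\,n^{g(s)+\frac bk[(l_0-1)\phi(-s)+(l_1-1)\phi(s)]}.$$

Because $l_0+l_1\le k$ and $0<\phi(-s)<\phi(s)$, the exponent is at most $h(s)$, with equality only for $(l_0,l_1)=(1,k-1)$. Subadditivity of $\psi_0$ now gives $F_\tau=O(n^{\tilde h(\beta)})$.

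Let $\beta$ be fixed and $k\ge3$. By Lemma 1, the pairs $(i,c)$ with $(l_0,l_1)\ne(1,k-1)$ contribute $o(F_n)$ in total. The remaining pairs exist only if $\tau$ is a split. There are then $m$ of them, one for each node of the lone community. For such a pair, on $\{|D|\le L^2\}$,

$$\log w_{i,c}=\beta\Big(\sum_{v\ne X_i}D_v-D_{X_i}-\frac{(k-2)bL}k\Big)+o(1).$$

Under the Poisson law, the bracket is distributed as $Y'$. These pairs thus contribute $(1+o(1))F_n$. ∎

Combining Lemmas 3 and 4 with (9), we have

$$\log\mathbb E_zZ_X^{-1}\sim-\lambda_n, \tag{11}$$

$$\log\mathbb Ee^{t(\log Z_\tau-F_\tau)}=o(|t|F_\tau)\quad\text{for polynomially small }t. \tag{12}$$

Let $\tilde{\mathbb P}$ be the law of $G$ reweighted by $Z_X^{-1}$. Since $Z_X\ge1$, (11) shows that $d\tilde{\mathbb P}/d\mathbb P\le e^{2\lambda_n}$ for large $n$. Equation (5) becomes

$$P_a=e^{-(1+o(1))\lambda_n}\,\tilde{\mathbb E}Q+O(e^{-R}). \tag{13}$$

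In the boundary case, write $\gamma=b(1+x_n/\kappa_n)$ and $N_{uv}=\Gamma_{uv}/\kappa_n+x_n$. Since $m^2L/n=\kappa_n^2/b$, (2) gives

$$\log\mathbb Ee^{t\Gamma_{uv}}=\kappa_n^2\phi(t)-tx_n\kappa_n+o(1)$$

for polynomially small $t$. Let $\mathbf r=\mathbf r_n\in\mathbb R^K$ be such that $z=\mathbf r/\kappa_n$ is polynomially small. We have the identity

$$\tilde{\mathbb E}e^{\langle\mathbf r,N\rangle}=\mathbb Ee^{\langle\mathbf r,N\rangle}\cdot\frac{\mathbb E_zZ_X^{-1}}{\mathbb EZ_X^{-1}} .$$

With (11), these two formulas give

$$\log\mathbb Ee^{\langle\mathbf r,N\rangle}=\frac{|\mathbf r|^2}2+o(1+|\mathbf r|^2),\qquad\log\tilde{\mathbb E}e^{\langle\mathbf r,N\rangle}=\frac{|\mathbf r|^2}2+o(1+|\mathbf r|^2+\lambda_n). \tag{14}$$

The next two lemmas evaluate $\tilde{\mathbb E}Q$.

**Lemma 5.** *Let $\gamma=b(1+x/\kappa_n)$ with $x$ fixed. If $\lambda_n=O(1)$ and $\tilde h(\beta)\le1/2$ for large $n$, then $P_a=e^{-\lambda_n}\Phi(x)^K+o(1)$.*

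**Proof.** By (14), $N$ converges in law under $\tilde{\mathbb P}$ to a standard Gaussian vector. By Lemma 4, $F_\tau=O(\sqrt n)=o(\kappa_n)$. Then (12) with $t=1/\kappa_n$ gives $\mathbb EZ_\tau^{1/\kappa_n}\to1$. As $Z_\tau\ge1$, it follows that $\log Z_\tau/\kappa_n\to0$ in probability. This also holds under $\tilde{\mathbb P}$, whose density is bounded. Hence

$$\frac{\Delta_\tau}{\beta\kappa_n}-\sum_{(u,v)\in\Pi(\tau)}(N_{uv}-x)\to0\quad\text{in }\tilde{\mathbb P}\text{-probability}.$$

The set $\Pi(\tau)$ is nonempty for every block labeling $\tau\notin S_k(X)$, and each single pair occurs as some $\Pi(\tau)$. Also, the limit law of $\max N_{uv}$ has no atom. So $Q-\mathbb 1[\max N_{uv}<x]\to0$ in probability, and $\tilde{\mathbb E}Q\to\Phi(x)^K$. Now apply (13). ∎

We will use the following case of the Gärtner–Ellis theorem [18, Theorem 2.3.6]. Suppose $\ell\to\infty$ and random vectors $U\in\mathbb R^K$ satisfy $\ell^{-1}\log\mathbb Ee^{\ell\langle\mathbf r,U\rangle}\to|\mathbf r|^2/2$ for every fixed $\mathbf r$. Then $U$ obeys the large deviation principle with speed $\ell$ and rate function $|\cdot|^2/2$.

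**Lemma 6.** *Let $\gamma=b$ and let $\beta$ be fixed. If $\ell:=\lambda_n+\eta_n^2\to\infty$, then $\ell=o(R)$ and*

$$-\log\tilde{\mathbb E}Q=K\eta_n^2/2+o(\ell).$$

**Proof.** Lemma 4 and (8) give $\ell=O(n^{1-\zeta})=o(R)$. In particular, $\sqrt\ell/\kappa_n$ is polynomially small. It suffices to argue along subsequences on which $\eta_n/\sqrt\ell\to\eta\in[0,1]$. By (14), the vector $U=N/\sqrt\ell$ obeys the above large deviation principle under $\tilde{\mathbb P}$.

For every block labeling $\tau$,

$$\frac{F_\tau}{\beta\kappa_n\sqrt\ell}\to\eta\,|\Pi(\tau)|\,\mathbb 1[\tau\text{ is a split}].$$

For $k\ge3$ this is Lemma 4, since a split has $|\Pi(\tau)|=\binom{k-1}2$. For $k=2$ we have $\eta=0$ and $h=g$, so Lemmas 1 and 4 give $F_\tau=O(\lambda_n\sqrt L)=o(\kappa_n\sqrt\ell)$.

Fix $\epsilon>0$. Markov's inequality and (12) with $t=\pm C\sqrt\ell/\kappa_n$ yield

$$\mathbb P\big(|\log Z_\tau-F_\tau|>\epsilon\kappa_n\sqrt\ell\big)\le2e^{-C\epsilon\ell+o(\ell)}.$$

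Since $C$ is arbitrary and $d\tilde{\mathbb P}/d\mathbb P\le e^{2\ell}$, the $\tilde{\mathbb P}$-probability of this event is $e^{-\omega(\ell)}$. This holds for every $\epsilon>0$. So, outside an event of $\tilde{\mathbb P}$-probability $e^{-\omega(\ell)}$, every $\tau$ satisfies

$$\Big|\frac{\Delta_\tau}{\beta\kappa_n\sqrt\ell}-\sum_{(u,v)\in\Pi(\tau)}\big(U_{uv}+\eta\,\mathbb 1[\tau\text{ is a split}]\big)\Big|\le\epsilon. \tag{15}$$

If (15) holds and all $U_{uv}<-\eta-\epsilon$, then all $\Delta_\tau\le0$ and $Q\ge k^{-k}$. The large deviation lower bound for this open set gives

$$\liminf\ell^{-1}\log\tilde{\mathbb E}Q\ge-K(\eta+\epsilon)^2/2 .$$

If $\eta=0$, the matching upper bound is $Q\le1$. Otherwise $k\ge3$, and we take $2\epsilon<\eta$. Suppose that (15) holds and that the average of all $U_{uv}$ exceeds $-\eta+2\epsilon$. Each pair is merged by the same number of splits, so for some split $\tau$ the average over $\Pi(\tau)$ also exceeds $-\eta+2\epsilon$. Then $\Delta_\tau\ge\epsilon\beta\kappa_n\sqrt\ell=\omega(\ell)$, and $Q\le e^{-\omega(\ell)}$. On the closed half-space where the average is at most $-\eta+2\epsilon$, the minimum of the rate function is $K(\eta-2\epsilon)^2/2$. Thus

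$$\limsup\ell^{-1}\log\tilde{\mathbb E}Q\le-K(\eta-2\epsilon)^2/2 .$$

Letting $\epsilon\to0$ completes the proof. ∎

**Proof of Theorem 1.** (1) In the interior case $Q=1$. By Lemma 4 and (8), $n^{-C}\le\lambda_n=o(R)$. So (13) gives $-\log P_a\sim\lambda_n$.

(2) By Lemma 1, $\lambda_n$ either is bounded or tends to infinity. For $k\ge3$, $\eta_n\to0$ if $\tilde h(\beta)\le1/2$, and $\eta_n\to\infty$ otherwise. For $k=2$, boundedness of $\lambda_n$ forces $\tilde h(\beta)=\tilde g(\beta)\le0$. There are therefore two possibilities. In the first, $\eta_n\to0$ and Lemma 5 applies with $x=0$, giving $-\log P_a=\lambda_n+K\log2+o(1)$. In the second, $\ell\to\infty$, and Lemma 6 with (13) gives $-\log P_a=\lambda_n+K\eta_n^2/2+o(\ell)$. Both imply the claim.

(3) Put $I=\frac{k-1}{2k}[b(1-e^{-s})-\gamma s]$, and let $\mathbf 1$ be a constant labeling. By (2),

$$\log\mathbb Ee^{-s\Gamma_{\mathbf 1}}=-InL+O(L^2).$$

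Since $0<s\le\beta$, we have $P_{\sigma|G}(X)\le\min\{1,e^{-\beta\Gamma_{\mathbf 1}}\}\le e^{-s\Gamma_{\mathbf 1}}$. This gives the upper bound on $P_a=k!\,\mathbb EP_{\sigma|G}(X)$.

For the lower bound, take the fixed vector $z=(-s,\dots,-s)$. Then

$$P_a\ge\mathbb Ee^{-s\Gamma_{\mathbf 1}}\cdot\mathbb E_z\big[e^{s\Gamma_{\mathbf 1}}P_{\sigma|G}(X)\big]. \tag{16}$$

Under $\mathbb P_z$, the edge probability between communities is $(b'+o(1))L/n$, where $b'=be^{-s}\ge\gamma$. So $\mathbb E_zJ_{ij}\ge-o(L/n)$ for all pairs, and $\mathbb E_zH(\sigma)\ge\mathbb E_zH(\mathbf 1)-o(nL)$ uniformly in $\sigma$.

Each $H(\sigma)$ is a sum of bounded independent terms with total variance $O(nL)$. By Bernstein's inequality, it deviates from its mean by more than $nL^{3/4}$ with probability at most $2e^{-n\sqrt L/C}$. By a union bound over the $k^n$ vectors, with $\mathbb P_z$-probability $1-o(1)$ no such deviation occurs. On that event $Z_G\le k^ne^{-\beta H(\mathbf 1)+o(nL)}$, so

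$$e^{s\Gamma_{\mathbf 1}}P_{\sigma|G}(X)\ge e^{-(\beta-s)\Gamma_{\mathbf 1}-o(nL)},\qquad\Gamma_{\mathbf 1}=\frac{k-1}{2k}(b'-\gamma)nL+o(nL).$$

The choice of $s$ gives $(\beta-s)(b'-\gamma)=0$. Hence the last factor in (16) is at least $e^{-o(nL)}$. ∎

### 7.2. Proof of Theorem 2

**Lemma 7.** *Suppose that (1) holds. If $\beta^*\le\hat\beta$, then $h(\beta^*)<1/2$.*

**Proof.** Put $s=\beta^*$ and $c_2=(k-2)b/k$. We use in turn the strict convexity of $g$, the inequality $h'(s)\le0$, and $s\phi'(s)\ge2\phi(s)$, which follows from the power series. They give

$$1=g(0)-g(s)>-sg'(s)\ge c_2s\phi'(s)\ge2c_2\phi(s)=2h(s).\qquad∎$$

**Proof of Theorem 2.** By Lemma 1, $\lambda_n\to0$ for fixed $\beta>\beta^*$, and $\lambda_n\to(k-1)e^{g'(\beta^*)y}$ for $\beta=\beta^*+y/L$.

(1) This follows from (13) with $Q=1$.

(2) If $\beta^*>\hat\beta$, then $\tilde h(\beta)=\theta\le1/2$ for large $n$. Otherwise $\tilde h(\beta^*)<1/2$ by Lemma 7. Since $\tilde h$ is continuous and nonincreasing, again $\tilde h(\beta)\le1/2$ for large $n$. Lemma 5 gives both limits.

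(3) Here $k\ge3$, because $\theta=g(\bar\beta)<0$ when $k=2$. Lemma 7 forces $\beta>\beta^*>\hat\beta$. By Lemma 1, $F_n=\Theta(n^\theta/\sqrt L)$ and $\eta_n=\Theta(n^{\theta-1/2}/L)$. The rate at $\gamma=b$ now follows from Theorem 1.

Let $\gamma=b(1+x\eta_n/\kappa_n)$. Since $\theta<h(0)=1$, this is a boundary case. By (14), $N$ is tight, so $\Gamma_{uv}/(\kappa_n\eta_n)\to-x$ in probability. By (12) with $t=\pm1/F_n$,

$$\mathbb E\cosh\big((\log Z_\tau-F_\tau)/F_n\big)\to1 ,$$

so $(\log Z_\tau-F_\tau)/F_n\to0$ in probability. Lemma 4 then gives

$$\frac{\Delta_\tau}{F_n}\to\mathbb 1[\tau\text{ is a split}]-\frac{x\,|\Pi(\tau)|}{\binom{k-1}2}\quad\text{in probability}.$$

If $x>1$, the limit is negative for every $\tau\notin S_k(X)$, so $Q\to1$. If $x<1$, it is positive for the splits, so $Q\to0$. Since $Z_X\to1$ in probability by (11), the limits of $P_a$ follow from (5).

If $x=0$, the limit is $1$ for the splits and $0$ for all other block labelings. So the splits account for a fraction of $Z'$ that tends to one in probability. By (4) and Lemma 2, the sample is within distance $R=o(n)$ of a split with probability tending to one.

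(4) Put $r=e^{\bar\beta/2}>1$, so that $a=br^4$. Then

$$1+g(\bar\beta)-2g(\bar\beta/2)=\frac bk(r-1)^2(1+r^2),\qquad2\phi(\bar\beta/2)=2(r-1-\log r)\le(r-1)^2 .$$

Therefore

$$2\theta\le2h(\bar\beta/2)\le1+g(\bar\beta)-\frac bk(r-1)^2(r^2+3-k).$$

Condition (1) means $g(\bar\beta)<0$, so $\theta<1/2$ when $k\le4$.

For $k\ge5$, fix $d>1$, put $\sqrt a=\sqrt b+\sqrt{kd}$, and let $b\to\infty$. Condition (1) holds, $\bar\beta\sim\sqrt{kd/b}$, and $(a-b)\bar\beta/k\to2d$. From

$$h(s)=1-\frac{a-b}k(1-e^{-s})+\frac bk\big[\phi(-s)+(k-1)\phi(s)\big]$$

we get $h(t\bar\beta)\to1-2dt+kdt^2/2$ for every real $t$. By convexity the minima converge, so $\theta\to1-2d/k$. For large $b$, this gives $\theta>1/2$ if $1<d<k/4$ and $\theta<1/2$ if $d>k/4$. ∎
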